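# Curved Metrics Whose Fréchet Mean Is the Ordinary Covariance, With Application to Covariance Smoothing From One Observation per Subject

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every subject contributes a single $p$-vector, covariance smoothing amounts to taking Fréchet means of rank-one matrices. Petersen, Deoni and Müller use the Frobenius metric for this purpose, on the ground that no other metric has the ordinary covariance as its target. We study how far this restriction can be lifted. Call a metric *unbiased* if the Fréchet mean of raw covariances equals the covariance for every distribution with finite fourth moments. We show that curved unbiased Riemannian metrics on the cone of covariance matrices exist if and only if $p\ge3$. If inputs of rank two are also admitted, they exist in no dimension. For $p\ge 4$, and only then, a curved Riemannian metric can reproduce the Frobenius distance from every raw covariance to every covariance matrix. For each $p\ge3$ we also construct an explicit curved unbiased metric, close to the Frobenius metric, under which a circular cone containing all covariance matrices is a Hadamard space. For $p=3$, the covariance matrices themselves form a Hadamard space. In the other direction, every continuous unbiased metric gives the same local Fréchet estimate as the Frobenius metric whenever that estimate is positive definite.

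## 1. Introduction

In many developmental studies a vector of measurements is recorded only once per subject, at a random age. Petersen, Deoni and Müller (2019), hereafter PDM, estimate the age-varying covariance of regional brain myelination from such data. They form the outer product of each centered observation and smooth these rank-one *raw covariances* by local Fréchet regression (Petersen and Müller, 2019).

This requires a metric on covariance matrices, and many non-Euclidean ones are available (Dryden, Koloydenko and Zhou, 2009; Pigoli et al., 2014; Thanwerdas and Pennec, 2023). Changing the metric generally changes the target to the $d$-covariance of Tavakoli et al. (2016). In their Section 2.3, PDM state without proof that the $d$-covariance agrees with the covariance only for the Frobenius metric. Any other inner product would clearly serve as well, so the substance of the statement is that a non-Euclidean geometry must give up the ordinary covariance as its target.

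The closest earlier results support this view. Losses whose expectation is always minimized at the mean are Bregman divergences (Savage, 1971; Banerjee, Guo and Wang, 2005; Abernethy and Frongillo, 2012). Symmetric Bregman divergences are quadratic (see Boissonnat, Nielsen and Nock, 2010). Together these facts force the metric to be Euclidean when the inputs may be arbitrary covariance matrices. Raw covariances, however, fill only a $p$-dimensional subset of a cone of dimension $p(p+1)/2$, and the symmetry argument applies only on that subset.

We show that this leaves room for curvature exactly when $p\ge3$, and that the room disappears once inputs of rank two are allowed. The phenomenon is therefore specific to the rank-one inputs of PDM's design. The curvature can even be nonpositive throughout, the setting in which all Fréchet means are unique (Sturm, 2003). We know of no earlier example of a curved metric whose $d$-covariance is always the covariance.

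Section 2 gives the restrictions that such metrics must satisfy and their consequences for Fréchet estimation. Section 3 constructs the curved metrics. Proofs are in Section 4.

## 2. Metrics with Covariance as Fréchet Mean

### 2.1. Preliminaries

Let $\mathbb S$ be the symmetric $p\times p$ matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$ and Frobenius norm $|X|$. Let $\mathcal S_p$ be the nonnegative definite cone, and $\mathcal V_k$ its elements of rank at most $k$. We identify a self-adjoint operator $R$ on $\mathbb S$ with the quadratic form $R[X]=\langle RX,X\rangle$. All metrics are assumed continuous in the usual topology.

A metric $d$ on $\mathcal S_p$ is **$k$-unbiased** if, for every finitely valued random element $Z$ of $\mathcal V_k$, the matrix $EZ$ is the unique minimizer of $T\mapsto E\,d^2(Z,T)$. We say **unbiased** when $k=1$. By attaching a random sign, every such $Z\in\mathcal V_1$ can be written as $UU^\top$ with $EU=0$. Thus unbiasedness says that the $d$-covariance is the covariance. Theorem 1 will extend the property to all $U$ with finite fourth moments.

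We call $d$ **Riemannian** if there are a closed convex cone $\mathcal C\supseteq\mathcal S_p$ and a smooth Riemannian tensor $g$ on its interior, whose distance extends to a continuous metric on $\mathcal C$ that restricts to $d$. Such a metric is

- **intrinsic** if $\mathcal C=\mathcal S_p$;
- **curved** if the curvature of $g$ is nonzero at some positive definite matrix;
- **invariant** if $d(cOSO^\top,cOTO^\top)=c\,d(S,T)$ for all $c>0$ and orthogonal $O$.

The Procrustes metric and the Box–Cox metrics with positive exponent are intrinsic Riemannian metrics in this sense. The log-Euclidean and affine-invariant metrics are not candidates, because they place singular matrices at infinite distance.

The central object is the space
$$\mathcal I=\{R:\ R[uu^\top]=0\text{ for all }u\in\mathbb R^p\}.$$
Every quartic form in $u$ is a quadratic form in $uu^\top$. Counting dimensions gives $\dim\mathcal I=p^2(p^2-1)/12$, which equals $0,1,6$ for $p=1,2,3$. For $p=2$ the space is spanned by the determinant. For $A,B\in\mathbb S$, it contains the form
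$$(A\wedge B)[X]=\operatorname{tr}(AX)\operatorname{tr}(BX)-\operatorname{tr}(AXBX),$$
which acts as an operator by
$$(A\wedge B)X=\tfrac12\{A\operatorname{tr}(BX)+B\operatorname{tr}(AX)-AXB-BXA\}.\tag{2.1}$$

### 2.2. Restrictions Imposed by Unbiasedness

**Theorem 1.** *Let $d$ be $k$-unbiased, $k\geq 1$.*

(a) *There are a self-adjoint operator $Q$ and a strictly convex function $\phi$ on $\mathcal S_p$, with $y=\frac12\nabla\phi$ continuous up to the boundary, such that $\phi(z)=Q[z]$ and $y(z)=Qz$ on $\mathcal V_k$, and*
$$d^2(z,S)=\phi(z)-\phi(S)-2\langle y(S),z-S\rangle,\qquad z\in\mathcal V_k,\ S\in\mathcal S_p.\tag{2.2}$$
*In particular, $d^2(z,z')=Q[z-z']$ for $z,z'\in\mathcal V_k$.*

(b) *If $d$ is Riemannian, then $\phi$ is homogeneous of degree two. At almost every positive definite $S$, the operator $h=\frac12\nabla^2\phi(S)$ exists and*
$$hg^{-1}h=Q+R_S,\qquad R_S\in\mathcal I,\qquad (Q+R_S)S=y(S).\tag{2.3}$$

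(c) *If $d$ is Riemannian, then $g\equiv Q$ on the positive definite matrices in each of the following cases: $k\ge2$; $p\le2$; or $p=3$ and $d(z,S)=|z-S|$ for all $z\in\mathcal V_1$, $S\in\mathcal S_p$. In these cases $d$ is not curved, and if it is intrinsic, it is Euclidean.*

Equation (2.2) is the classical Bregman representation credited in the Introduction. We include a short proof that assumes no differentiability.

**Remark 1.** Part (a) gives $d(0,sz)=s\,d(0,z)$ for $z\in\mathcal V_1$ and $s>0$. Hence no unbiased metric is within constant factors of the Procrustes metric, or of a Box–Cox metric with exponent other than one. Also $d^2(0,uu^\top)\asymp|u|^4$, so no unbiased metric has a finite Fréchet functional without fourth moments.

### 2.3. Consequences for Fréchet Estimation

Let $\hat C_i\in\mathcal V_1$ be the raw covariances. Let $w_i$ be the local linear weights at age $x$, which sum to one and may be negative. The local Fréchet estimate is
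$$\hat\Sigma_d(x)=\operatorname*{argmin}_{T\in\mathcal S_p}\sum_i w_i\,d^2(\hat C_i,T).$$
PDM's estimate $\hat\Sigma^{\rm LF}(x)$ is the Frobenius case. It is obtained from $\bar C=\sum_i w_i\hat C_i$ by setting negative eigenvalues to zero.

**Corollary 1.** *Let $d$ be unbiased. If $\hat\Sigma^{\rm LF}(x)$ is positive definite, then $\hat\Sigma_d(x)$ is unique and equals $\hat\Sigma^{\rm LF}(x)$. Suppose that the true covariance $\Sigma(x)$ is positive definite and $|\hat\Sigma^{\rm LF}(x)-\Sigma(x)|=O_p(a_n)$ with $a_n\to0$. Then $\hat\Sigma_d(x)$ has the same rate. If $d$ is Riemannian, the rate also holds with the error measured by $d$.*

Thus, for positive definite targets, the rate in Theorem 1 of PDM extends to all the curved metrics constructed below. The corollary also marks a limit: at such targets, no choice of unbiased metric can improve the asymptotic distribution of their estimator.

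## 3. Curved Unbiased Metrics

### 3.1. A General Construction

We reverse (2.3), taking $Q$ to be the identity. Write $\mathcal K_j=\{S\in\mathbb S:|S|\le j\operatorname{tr}S\}$, and let $\mathcal C$ be either $\mathcal S_p$ or the circular cone $\mathcal K_2\supset\mathcal S_p$. Consider a function $\chi$ and a field $R_S\in\mathcal I$ with the following properties.

- **(A1)** $\chi$ and $R$ are smooth near $\mathcal C\setminus\{0\}$, are homogeneous of degrees two and zero, and satisfy $R_SS=\frac12\nabla\chi(S)$.
- **(A2)** $h=\mathrm{Id}+\frac12\nabla^2\chi$ and $G=\mathrm{Id}+R$ are positive definite on $\mathcal C\setminus\{0\}$.
- **(A3)** For each $z\in\mathcal V_1$, no solution of $\dot S=h^{-1}Gz-S$ that starts in the interior of $\mathcal C$ reaches $\partial\mathcal C\setminus\{0\}$ in finite forward time.

**Proposition 1.** *Under* (A1)–(A3), *the distance $d$ of the tensor $g=hG^{-1}h$ extends to a metric on $\mathcal C$ that is within constant factors of the Frobenius metric, and*
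$$d^2(uu^\top,S)=|uu^\top-S|^2+\chi(S)-u^\top\nabla\chi(S)\,u.\tag{3.1}$$
*If $EU=0$ and $E|U|^4<\infty$, then $\operatorname{Cov}(U)$ is the unique minimizer of $E\,d^2(UU^\top,\cdot)$ over $\mathcal C$.*

### 3.2. Metrics on the Covariance Cone

For $p\ge3$, positive definite $S$ and $B\in\mathbb S$, put
$$J_S(B)=\frac2{p-2}\Big(B-\frac{\operatorname{tr}(BS)}{2(p-1)}S^{-1}\Big)\wedge S^{-1}\in\mathcal I.$$
By (2.1), $(A\wedge S^{-1})S=\frac12\{(p-2)A+\operatorname{tr}(AS)S^{-1}\}$. Substitution gives
$$J_S(B)\,S=B.\tag{3.2}$$

**Theorem 2.** *Let $p\ge3$ and $0<\eta<1/p$. Let $\chi$ and $W_S\in\mathcal I$ be smooth on the positive definite matrices and homogeneous of degrees two and zero. Suppose that both vanish when $\lambda_{\min}(S)<\eta\operatorname{tr}S$, and that $W_SS=0$. Set $R_S=J_S(\frac12\nabla\chi(S))+W_S$ and assume* (A2), *which holds for all small multiples of $(\chi,W)$.*

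(a) *The tensor $hG^{-1}h$ defines an intrinsic unbiased metric. It is curved unless $\chi=0$ and $W=0$.*

(b) *If $W=0$ and $\chi$ depends only on the eigenvalues, the metric is invariant. Different functions $\chi$ give different metrics.*

(c) *If $p\ge4$, this family contains an invariant curved metric with*
$$d(uu^\top,S)=|uu^\top-S|\qquad\text{for all }u\in\mathbb R^p,\ S\in\mathcal S_p.$$

By Theorem 1(c), both dimension thresholds are sharp. In part (c), the whole objective function of PDM, for every data set, is the Fréchet functional of a curved metric. This applies to their study, where $p=21$.

**Remark 2.** The thresholds have a classical algebraic source. The space $\mathcal I$ is isomorphic to the space of algebraic curvature tensors on $\mathbb R^p$. Up to normalization, $\wedge$ is the Kulkarni–Nomizu product, $R\mapsto RS$ is the Ricci contraction, and $W$ is a Weyl tensor (Besse, 1987, Chapter 1). The trace-free Ricci part first appears in dimension three, and the Weyl part in dimension four.

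### 3.3. A Metric of Nonpositive Curvature

A Hadamard space is a complete CAT(0) space. For $t=\operatorname{tr}S>0$, write
$$\rho=S/t,\qquad m_j=\operatorname{tr}\rho^j,\qquad \sigma=(1-3m_2+2m_3)/6.$$
Here $\sigma$ is the sum of the principal $3\times3$ minors of $\rho$. Define
$$\begin{aligned}
F_0&=\tfrac12I\wedge I-\rho\wedge I,\\
F_1&=\tfrac13\{\rho\wedge\rho-\rho^2\wedge I-2\rho\wedge I+(\tfrac12+m_2)I\wedge I\},\\
F_2&=m_2F_1-\sigma\,I\wedge I+(1-m_2)(F_0-2F_1),
\end{aligned}$$
and set
$$\chi=t^2\sigma(\alpha+\beta m_2),\qquad R=\alpha F_1+\beta F_2.\tag{3.3}$$

**Theorem 3.** *Let $p\ge3$, $\alpha=\varepsilon^2$ and $\beta=\varepsilon^3$, where $\varepsilon>0$ is sufficiently small depending on $p$. Then* (3.3) *satisfies* (A1)–(A3) *on $\mathcal K_2$. The resulting invariant unbiased metric has the following properties.*

(a) *All sectional curvatures are nonpositive. At every $S$ of rank at least three, they are negative on every plane that does not contain the radial direction $S$.*

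(b) *$(\mathcal K_2,d)$ is a Hadamard space.*

(c) *For $p=3$, the cone $\mathcal S_3$ is geodesically convex. Hence $(\mathcal S_3,d)$ is itself a curved Hadamard space.*

**Remark 3.** For $p\ge4$ we do not claim that $\mathcal S_p$ is convex in this metric. Theorem 2 gives intrinsic metrics without control of the sign of the curvature, while Theorem 3 controls the sign on a larger cone. Whether both properties can hold together for $p\ge4$ is left open.

## 4. Theoretical Justifications

### Proof of Theorem 1 and Corollary 1

*Part (a).* Write $L=d^2$. Let $\nu$ be a finitely supported signed measure on $\mathcal V_k$ with zero mass and zero mean. Let $S_0,S_1$ be positive definite. Every matrix in $\mathcal S_p$ is a finite average of elements of $\mathcal V_1$. Hence, for small $\tau>0$, there are finitely supported probability measures $P_j\ge\tau|\nu|$ on $\mathcal V_k$ with means $S_j$.

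Let $P_s$ and $S_s$ be the linear interpolations, and put
$$v_\pm(s)=\min_T\int L(z,T)\,d(P_s\pm\tau\nu)(z).$$
Both minima are attained at $S_s$. The functions $v_\pm$ are therefore continuous and concave, with the common supergradient $\int L(z,S_s)\,d(P_1-P_0)$. Their difference $2\tau\int L(z,S_s)\,d\nu$ must be constant. By continuity, $\int L(z,S)\,d\nu$ is constant on all of $\mathcal S_p$.

Since $\nu$ was arbitrary, $z\mapsto L(z,S)-L(z,0)$ is the restriction of an affine function. With $a(S)=L(0,S)$, this gives
$$L(z,S)=a(z)+a(S)-2\langle y(S),z\rangle.\tag{4.1}$$
The map $y$ is continuous because $\mathcal V_1$ spans $\mathbb S$.

Symmetry of $L$ gives $\langle y(z'),z\rangle=\langle y(z),z'\rangle$ on $\mathcal V_k$. Letting $z$ run through a basis shows that $y$ agrees on $\mathcal V_k$ with a linear map $Q$, which is self-adjoint. From $L(z,z)=0$ we get $a(z)=Q[z]$.

Define $\phi(S)=2\langle y(S),S\rangle-a(S)$. By (4.1), unbiasedness says that
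$$\phi(S)>2\langle y(T),S\rangle-a(T)=\phi(T)+2\langle y(T),S-T\rangle,\qquad T\ne S.\tag{4.2}$$
Thus $\phi$ is strictly convex with continuous gradient $2y$, and (4.1) is (2.2).

*Part (b).* By (4.1), $y$ is locally Lipschitz on the positive definite matrices, so it is differentiable almost everywhere. Fix such a point $S$, and let $h=Dy(S)$. This operator is self-adjoint, and $\nabla_SL(z,S)=2h(S-z)$.

For $z\ne S$, the function $d(z,\cdot)$ is 1-Lipschitz. Its minimum on a small geodesic sphere of radius $r$ about $S$ is $d(z,S)-r$. This is immediate for interior $z$ and follows by continuity for boundary $z$. Its Riemannian gradient at $S$ therefore has length one. With $G=hg^{-1}h$, we obtain
$$G[S-z]=L(z,S)=Q[z]-2\langle y(S),z\rangle+a(S),\qquad z\in\mathcal V_k,$$
where the case $z=S$ is trivial. Replace $z$ by $sz$ and compare powers of $s$:
$$G[z]=Q[z]\ \text{ on }\mathcal V_k,\qquad GS=y(S),\qquad G[S]=a(S).$$
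This proves (2.3). It also gives $a(S)=\langle y(S),S\rangle$, so $2\phi(S)=\langle\nabla\phi(S),S\rangle$. The last identity extends by continuity and proves homogeneity.

*Part (c).* We first show that $R_S=0$ almost everywhere in each case.

- If $k\ge2$, then $R_S[z+z']=0$ for all $z,z'\in\mathcal V_1$. Polarization gives $R_S=0$.
- If $p=1$, then $\mathcal I=\{0\}$.
- If $p=2$, write $R_S=r(S)\det$ and $\chi=\phi-Q[\cdot]$. Then $\chi=r\det S$ and $\nabla\chi=r\nabla\det S$ almost everywhere. The $C^1$ function $\chi/\det S$ has zero gradient, so $r$ is constant. At a matrix of rank one, $\nabla\chi=0$ and $\nabla\det\ne0$. Hence $r=0$.
- In the stated case with $p=3$, we have $Q=\mathrm{Id}$ and $y(S)=S$, so $R_SS=0$. By (3.2), $R\mapsto RS$ maps the six-dimensional space $\mathcal I$ onto the six-dimensional space $\mathbb S$. It is therefore injective.

It follows that $y(S)=QS$ and $h=Q$. Strict convexity makes $Q$ positive definite. Now $Qg^{-1}Q=Q$ gives $g=Q$ almost everywhere, and hence everywhere.

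*The corollary.* By (4.1), the objective is a constant plus $a(T)-2\langle y(T),\bar C\rangle$. If $\hat\Sigma^{\rm LF}(x)$ is positive definite, it equals $\bar C$, which is the unique minimizer by (4.2). Under the stated assumptions this event has probability tending to one. Near a positive definite matrix, a Riemannian distance is within constant factors of the Frobenius distance. ∎

### Proof of Proposition 1

By homogeneity and compactness, the eigenvalues of $g$, $h$ and $G$ are bounded away from zero and infinity. Since $\mathcal C$ is convex, the distance extends as claimed.

Put $\phi=|S|^2+\chi$ and $y=\frac12\nabla\phi$. By Euler's identity and (A1),
$$y=hS=GS,\qquad \phi=\langle y,S\rangle.\tag{4.3}$$
For $z\in\mathcal V_1$ we have $G[z]=|z|^2$. Hence
$$f_z(S):=|z|^2-2\langle y(S),z\rangle+\phi(S)=G_S[S-z].$$
This is the right side of (3.1), and it is comparable to $|S-z|^2$. Since $\nabla f_z=2h(S-z)$,
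$$|\operatorname{grad}_gf_z|_g^2=4f_z,\qquad -\tfrac12\operatorname{grad}_gf_z=h^{-1}Gz-S.\tag{4.4}$$
Thus $\sqrt{f_z}$ is 1-Lipschitz, and $d(z,S)\ge\sqrt{f_z(S)}$.

For the reverse inequality, follow the flow in (A3) from an interior point $S_0$. By (4.4), $f_z(S_s)=e^{-2s}f_z(S_0)$, so the trajectory is bounded. Along it, $b=\langle y,z\rangle$ and $\phi$ satisfy
$$\dot b=|z|^2-b,\qquad\dot\phi=2b-2\phi.$$
Solving these equations gives
$$\phi(S_s)=G_{S_0}[e^{-s}S_0+(1-e^{-s})z]>0.$$
So the trajectory does not reach the origin in finite time. By (A3), it remains in the interior for all $s\ge0$. It converges to $z$ with speed $e^{-s}\sqrt{f_z(S_0)}$, so its length is $\sqrt{f_z(S_0)}$. This proves (3.1) in the interior, and by continuity on $\mathcal C$.

Finally, with $\Sigma=E(UU^\top)$,
$$E\,d^2(UU^\top,T)=E|U|^4-\phi(\Sigma)+\{\phi(\Sigma)-\phi(T)-\langle\nabla\phi(T),\Sigma-T\rangle\}.$$
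By (A2), the expression in braces is positive unless $T=\Sigma$. ∎

### Proof of Theorem 2

*Part (a).* Extend $\chi$ and $R$ by zero across $\partial\mathcal S_p\setminus\{0\}$. Then (A1) follows from (3.2). On the collar
$$\mathcal N=\{S:0<\lambda_{\min}(S)<\eta\operatorname{tr}S\},$$
the flow is $\dot S=z-S$, which preserves positive definiteness in finite time. A trajectory would have to lie in $\mathcal N$ just before first reaching a nonzero boundary point. Hence (A3) holds, and Proposition 1 applies.

Suppose that $g$ is flat. The positive definite cone is simply connected, so there is a local isometry $\Phi$ from it to $(\mathbb S,|\cdot|)$. Since $\mathcal N$ is connected and $g=\mathrm{Id}$ there, we may take $\Phi$ to be the identity on $\mathcal N$.

For nonzero $z\in\mathcal V_1$, the flow line from $S$ to $z$ is a reparametrized geodesic whose final part lies in $\mathcal N$. Its image under $\Phi$ is a straight segment of the same length. Thus $|\Phi(S)-z|^2=f_z(S)$ for all such $z$, which gives $\Phi=y$ and $|y|^2=\phi$. Differentiating the last identity gives $hy=y=hS$, so $y(S)=S$. Therefore $\chi=0$ and $g=\mathrm{Id}$, and then $W=0$.

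*Part (b).* The construction commutes with scaling and orthogonal conjugation. The metric determines $\chi$ through $d^2(0,S)=|S|^2+\chi(S)$.

*Part (c).* Consider
$$W^0_S=I\wedge I-J_S\big((I\wedge I)S\big).$$
This field is homogeneous of degree zero, commutes with orthogonal conjugation, and satisfies $W_S^0S=0$.

For $S=\operatorname{diag}(\lambda_i)$, it has the form $I\wedge I-\operatorname{diag}(a_i)\wedge S^{-1}$. If it vanished, evaluation at the projection onto coordinates $i\ne j$ would give $2\lambda_i\lambda_j=a_i\lambda_i+a_j\lambda_j$. This implies
$$\lambda_1\lambda_2+\lambda_3\lambda_4=\lambda_1\lambda_3+\lambda_2\lambda_4,$$
that is, $(\lambda_1-\lambda_4)(\lambda_2-\lambda_3)=0$. So $W^0_S\ne0$ when the eigenvalues are distinct.

Take $\chi=0$, and let $W$ be $W^0$ multiplied by a small nonzero smooth cutoff that depends only on the eigenvalues of $S/\operatorname{tr}S$ and vanishes on $\mathcal N$. Part (a) and (3.1) give the result. ∎

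### Proof of Theorem 3

Constants $C$ depend only on $p$. For $X,Y\in\mathbb S$, define
$$\Omega(X,Y)=2\big(|X|^2|Y|^2-\langle X,Y\rangle^2\big)-|XY-YX|^2.$$
For a two-dimensional subspace $V\subset\mathbb R^p$, let $\mathbb S(V)$ be the symmetric matrices with range in $V$. The inequality $\Omega\ge0$ and its equality case go back to Chern, do Carmo and Kobayashi (1970). Their diagonalization argument also gives the following quantitative form.

**Lemma 1.** *If $X,Y$ are orthonormal, there are a plane $V$ and orthonormal traceless $X_0,Y_0\in\mathbb S(V)$ such that*
$$|X-X_0|^2+|Y-Y_0|^2\le5\,\Omega(X,Y).$$

*Proof.* Take $X=\operatorname{diag}(x_i)$, with $x_1$ largest and $x_2$ smallest. Then
$$\Omega=\sum_{i,j}\kappa_{ij}Y_{ij}^2,\qquad\kappa_{ij}=2-(x_i-x_j)^2\ge\kappa_{12}\ge0.$$
For $X_0=\operatorname{diag}(1,-1,0,\dots,0)/\sqrt2$, we have
$$|X-X_0|^2=2-\sqrt2(x_1-x_2)\le\kappa_{12}\le\Omega.$$

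If $\{i,j\}\ne\{1,2\}$, then $(x_i-x_j)^2+(x_1-x_2)^2\le3$, so $\kappa_{ij}\ge\frac12$. Hence $1-2Y_{12}^2\le2\Omega$. Let $Y_0$ have entries $\pm1/\sqrt2$ in positions $(1,2)$ and $(2,1)$, with the sign of $Y_{12}$, and zeros elsewhere. Then $|Y-Y_0|^2\le2(1-2Y_{12}^2)\le4\Omega$. ∎

In Steps 1–3, $\alpha$ and $\beta$ are independent small parameters.

*Step 1: the assumptions.* Formula (2.1) gives
$$\begin{aligned}
(I\wedge I)\rho&=I-\rho,&(\rho\wedge I)\rho&=\tfrac12\rho+\tfrac12m_2I-\rho^2,\\
(\rho\wedge\rho)\rho&=m_2\rho-\rho^3,&(\rho^2\wedge I)\rho&=\tfrac12\rho^2+\tfrac12m_3I-\rho^3.
\end{aligned}$$
At $t=1$, it follows that
$$F_1\rho=\tfrac12(\rho^2-\rho)+\tfrac16(1-m_3)I=\tfrac12\nabla(t^2\sigma),\qquad(F_0-2F_1)\rho=\sigma I,$$
and
$$F_2\rho=m_2F_1\rho+\sigma(\rho-m_2I)=\tfrac12\nabla(t^2\sigma m_2).$$
This proves (A1). For small parameters, (A2) holds on the larger cone $\mathcal K_4$. The identities (4.3) and (4.4) then hold there too.

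At a nonzero boundary point of $\mathcal K_2$, the derivative of $2\operatorname{tr}S-|S|$ along the flow is
$$\langle2I-S/|S|,\,h^{-1}Gz\rangle\ge\{1-C(|\alpha|+|\beta|)\}|z|.$$
This is positive for $z\ne0$, while for $z=0$ the flow is radial. So (A3) holds. Invariance is clear from (3.3).

*Step 2: the spaces $\mathbb S(V)$ are flat and totally geodesic.* The restriction of an element of $\mathcal I$ to $\mathbb S(V)$ is a multiple of the $2\times2$ determinant. The coefficient is found by evaluating at the orthogonal projection $I_V$ onto $V$.

Split $\rho$ into blocks $\rho_{11},\rho_{12},\rho_{22}$ according to $V\oplus V^\perp$, and let $c=\operatorname{tr}\rho_{22}$. The coefficients of $I\wedge I$, $\rho\wedge I$, $\rho^2\wedge I$ and $\rho\wedge\rho$ are, respectively,
$$2,\qquad1-c,\qquad|\rho_{11}|^2+|\rho_{12}|^2,\qquad(1-c)^2-|\rho_{11}|^2.$$
Thus $F_0$ has coefficient $c$, while $F_1$ and $F_2$ have coefficients
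$$r_1=\tfrac13c^2+|\rho_{12}|^2+\tfrac23|\rho_{22}|^2,\qquad r_2=m_2r_1-2\sigma+(1-m_2)(c-2r_1).\tag{4.5}$$

Both $r_1$ and $r_2$ vanish, together with their differentials, on $\mathbb S(V)$. For $r_2$, this holds because $2\sigma$ and $(1-m_2)c$ both equal $2c\det\rho_{11}$ up to terms of second order in $(\rho_{12},\rho_{22})$.

Differentiating (A1) in an arbitrary direction $N$ gives $(h-G)N=(\partial_NR)S$. If $S,X\in\mathbb S(V)$, the inner product of the right side with $X$ is zero by the preceding paragraph. Since $h-G$ is self-adjoint, we obtain
$$hX=GX,\qquad g[X]=G[X]=|X|^2.$$
So the induced metric on $\mathbb S(V)$ is flat.

For $z\in\mathcal V_1\cap\mathbb S(V)$, the vector field in (4.4) reduces to $z-S$ on $\mathbb S(V)$. Its integral curves are reparametrized geodesics, because $\sqrt{f_z}$ has unit gradient. Hence the second fundamental form of $\mathbb S(V)$ at $S$ vanishes on every $sz-S$ with $s\ge0$. Each of its components is therefore a multiple of the determinant with $S$ in its kernel. The determinant is a nondegenerate quadratic form on $\mathbb S(V)$, so that multiple is zero.

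*Step 3: expansion of the curvature.* Let $K(\rho,X,Y)=\operatorname{Rm}_\rho(X,Y,Y,X)$ be the numerator of the sectional curvature. Consider it on the compact convex set where $\operatorname{tr}\rho=1$, $|\rho|\le4$, and $X,Y$ are traceless with norm at most one. Smooth dependence on the parameters gives
$$K=\alpha K_1+\beta K_2+\mathcal E,\qquad\|\mathcal E\|_{C^2}\le C(\alpha^2+\beta^2).\tag{4.6}$$

Let $\mathcal Z$ be the set of triples that lie in a common $\mathbb S(V)$. We claim that $K$ and its differential vanish on $\mathcal Z$. By Step 2, $\operatorname{Rm}$ vanishes along $\mathbb S(V)$ whenever three of its arguments are tangent. This covers $K$ and its derivatives in $X$ and $Y$. It also shows that the derivative in $\rho$, in a direction $N$, equals $(\nabla_N\operatorname{Rm})(X,Y,Y,X)$. By the second Bianchi identity, this is
$$-(\nabla_X\operatorname{Rm})(Y,N,Y,X)-(\nabla_Y\operatorname{Rm})(N,X,Y,X).$$
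Both terms vanish, since covariant differentiation along a totally geodesic submanifold preserves tangent fields. The claim holds for all small $(\alpha,\beta)$. It therefore also holds for $K_1$, $K_2$ and $\mathcal E$.

To first order in the parameters, $g=\mathrm{Id}+\nabla^2\chi-R$. The Hessian term does not contribute to the linearized curvature, so
$$K_j=\tfrac12\partial_X^2F_j[Y]+\tfrac12\partial_Y^2F_j[X]-\partial_X\partial_Y\langle F_jX,Y\rangle,\tag{4.7}$$
where the derivatives act on $\rho$.

For traceless $X$,
$$F_1[X]=-\tfrac16\Omega(\rho,X)+\tfrac23\operatorname{tr}(\rho X^2)-\tfrac16|X|^2.$$
The last two terms are affine in $\rho$ and drop out of (4.7). The form $\Omega$ is a signed sum of squares of antisymmetric bilinear forms $\omega$. Each term $\omega(\rho,X)^2$ contributes $3\omega(X,Y)^2$ to (4.7). Hence
$$K_1(\rho,X,Y)=-\tfrac12\Omega(X,Y).\tag{4.8}$$

It remains to examine the planes on which $K_1$ vanishes. Let $X_0,Y_0\in\mathbb S(V)$ be orthonormal and traceless, with $\rho$ arbitrary. Then
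$$F_2[X_0]=F_2[Y_0]=-r_2/2,\qquad\langle F_2X_0,Y_0\rangle=0.$$
Put $\Delta=\partial_{X_0}^2+\partial_{Y_0}^2$. The quantities $c$ and $r_1$ are constant in these directions. Moreover, $\Delta m_2=4$ and $\Delta m_3=6(1-c)$, so $\Delta\sigma=-2c$. By (4.5),
$$\Delta r_2=4r_1+4c-4(c-2r_1)=12r_1.$$
Therefore
$$K_2(\rho,X_0,Y_0)=-\tfrac14\Delta r_2=-3r_1.\tag{4.9}$$

*Step 4: proof of (a).* Let $|\rho|\le3$, and let $X,Y$ be orthonormal and traceless. Choose $V,X_0,Y_0$ by Lemma 1, and put $\delta^2=|X-X_0|^2+|Y-Y_0|^2$. The matrix $\rho_0=\rho_{11}+\frac c2I_V\in\mathbb S(V)$ has trace one, and it satisfies $|\rho_0|<4$ and $|\rho-\rho_0|^2\le2r_1$.

Apply Taylor's theorem at $(\rho_0,X_0,Y_0)\in\mathcal Z$. With $\alpha=\varepsilon^2$ and $\beta=\varepsilon^3$, equations (4.6) and (4.9) give
$$|\mathcal E|\le C\varepsilon^4(\delta^2+r_1),\qquad K_2\le-3r_1+C\delta(\delta+\sqrt{r_1})\le-2r_1+C'\delta^2.$$
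By (4.8) and Lemma 1, $K_1\le-\delta^2/10$. For small $\varepsilon$, we conclude that
$$K(\rho,X,Y)\le-\varepsilon^3(\delta^2+r_1).\tag{4.10}$$
If $\rho$ has rank at least three, then $\rho\notin\mathbb S(V)$, so $r_1>0$.

By (4.3), the radial field $S$ is the Riemannian gradient of $\phi/2$ and has squared length $\phi$. Dilations are homotheties of $g$. Thus $g$ is the cone metric over $\{\phi=1\}$, with radial coordinate $\sqrt\phi$, and $\operatorname{Rm}$ vanishes when any argument is radial. Subtracting multiples of $S$ turns any plane not containing $S$ into a traceless plane without changing $K$. Hence (4.10) proves (a), on all of $\mathcal K_3\setminus\{0\}$.

*Step 5: proof of (b).* We use three results from Bridson and Haefliger (1999).

- A Riemannian manifold with sectional curvature at most one is locally CAT(1) (Theorem II.1A.6).
- A compact, locally CAT(1) length space with no isometrically embedded circle of length less than $2\pi$ is CAT(1) (Proposition II.4.16).
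- The Euclidean cone over a CAT(1) space is CAT(0) (Theorem II.3.14).

Let $\Lambda_j=\mathcal K_j\cap\{\phi=1\}$. By Step 4, $\Lambda_3$ has sectional curvature at most one. Radial projection identifies $\Lambda_2\subset\Lambda_3$ with concentric spherical caps of radius less than $\pi/2$. Under this identification, the metric converges smoothly to the round metric as $\varepsilon\to0$.

The squared round distance from the center therefore has positive definite Hessian on $\Lambda_3$ for small $\varepsilon$. Its sublevel set $\Lambda_2$ is locally convex and contains no closed geodesic. So $\Lambda_2$ is CAT(1), and its cone $\mathcal K_2$ is CAT(0). Completeness follows from Proposition 1.

*Step 6: proof of (c).* Let $p=3$. In a Euclidean cone, rescaling the endpoints of a geodesic does not change the rays it meets. It thus suffices to consider a geodesic $S_s$, $-1\le s\le1$, joining two trace-one matrices in $\mathcal S_3$. As $\varepsilon\to0$, these geodesics have bounded speed and lie uniformly close to the corresponding straight segments.

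Let $\lambda(s)=\lambda_{\min}(S_s)$, and suppose that it is somewhere negative. Then $\lambda(s)/\cos s$ has a minimum $-\mu<0$ at an interior point $s_0$. Let $w$ be a unit eigenvector for $\lambda(s_0)$, and put $V=w^\perp$. Let $v$ be the projection of $\dot S_{s_0}w$ onto $V$.

Fix a small constant $\gamma>0$, independent of $\varepsilon$. Let $\ell(s)$ be the Rayleigh quotient of $S_s$ at $w-\gamma(s-s_0)v$. Then $\ell\ge\lambda$, with equality at $s_0$. At that point, $\dot\ell=w^\top\dot Sw$ and
$$\ddot\ell=w^\top\ddot Sw-4\gamma|v|^2+2\gamma^2v^\top(S-\ell I)v\le w^\top\ddot Sw-\gamma|v|^2.$$

The geodesic equation is $\ddot S=-\Gamma_S(\dot S,\dot S)$, where $\Gamma=O(\varepsilon^2)$ in $C^1$ on the relevant compact set. At $s_0$, write
$$S=S_V+\ell\,ww^\top,\qquad\dot S=X_V+\dot\ell\,ww^\top+vw^\top+wv^\top,$$
with $S_V,X_V\in\mathbb S(V)$. Since $p=3$, the space $V$ is a plane, and Step 2 gives $w^\top\Gamma_{S_V}(X_V,X_V)w=0$.

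Conjugation by $I-2ww^\top$ is an isometry that fixes $S$ and reverses $v$. So $w^\top\Gamma_S(\dot S,\dot S)w$ has no term linear in $v$. It follows that
$$|w^\top\ddot Sw|\le C\varepsilon^2(|\ell|+|\dot\ell|+|v|^2).$$
For small $\varepsilon$, this gives $\ddot\ell\le C\varepsilon^2(|\ell|+|\dot\ell|)$ at $s_0$.

On the other hand, $\ell(s)+\mu\cos s$ has minimum zero at $s_0$. Hence $|\ell|\le\mu$, $|\dot\ell|\le\mu$ and $\ddot\ell\ge\mu\cos1$ there. These bounds contradict the previous inequality for small $\varepsilon$. The geodesic therefore stays in $\mathcal S_3$, and a closed convex subset of a Hadamard space is a Hadamard space. ∎
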